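\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Marginal estimation of direct epistasis in coupled Wright-Fisher diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we show that the selective interaction between two loci of a coupled Wright-Fisher diffusion is determined by the joint law of the allele frequencies at those two loci alone, at any single positive time. The other loci may be unobserved, the initial state is arbitrary, and single-locus selection may vary analytically in time. The interaction is the outermost singularity of an explicit transform of the two-locus density, and the same holds for maximal interactions of any order. It follows that a pairwise network on $L$ loci, with bounded total interaction strength per locus, can be estimated to any fixed accuracy, jointly with the mutation rates, from $O(\log L)$ observations of one trajectory and in $O(L^2\log L)$ operations. This needs no sparsity, stationarity, mixing or short time increments. We also show that the order $\log L$ is optimal, and that no method restricted to two loci converges at a polynomial rate.
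\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion processes are the standard models for the evolution of allele frequencies, and the repeated sequencing of evolving populations has made their statistical analysis a practical problem. A central aim is to detect epistasis, that is, to find the loci whose effects on fitness depend on one another. The data consist of a few samples, the loci are very many, and some of them are not recorded.

We study the coupled Wright-Fisher diffusion \cite{AEK,FHK,GHK}, the weakly unique solution $X$ in $[0,1]^L$ of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX^k_t=\Big[\tfrac12(a_k-\theta_kX^k_t)+X^k_t(1-X^k_t)\,\partial_kA(t,X_t)\Big]dt+\sqrt{X^k_t(1-X^k_t)}\,dB^k_t,
\end{equation}
for $k=1,\dots,L$. Here the $B^k$ are independent Brownian motions, $a_k,b_k>0$ are the mutation rates at locus $k$, $\theta_k=a_k+b_k$, and
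\[
A(t,x)=\sum_{T\subset\{1,\dots,L\},\ 1\le|T|\le d}J_T\,x^T,\qquad x^T=\prod_{k\in T}x_k .
\]
The selection coefficients $J_{\{k\}}$ may depend on time. The constants $J_T$ with $|T|\ge2$ are the epistatic interactions. The usual pairwise model is $d=2$.

Garc\'ia-Pareja and Nobile \cite{GN} constructed an unbiased Monte Carlo estimator of the likelihood of the pairwise model, and proved that its maximizer converges to the maximum likelihood estimator as the Monte Carlo size grows. Their method takes every locus to be observed without error, selection to be constant and the mutation rates to be known. Joint estimation of mutation and selection is left open there, and the dependence on $L$ is not studied.

The reason for fitting all loci together is that dependence between two loci can be indirect. It can pass through other loci, be inherited from the initial state, or be caused by a changing environment. Direct coupling analysis was designed to remove the first of these effects by means of a global model \cite{Weigt}. For binary variables something of this kind is unavoidable: summing out a common neighbour in an Ising model creates a term of exactly the same form as a direct interaction.

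We prove that allele frequencies behave differently. Let $d=2$, fix any $t>0$, and let $\rho$ be the density of $(X^1_t,X^2_t)$ with respect to $\mathrm{Beta}(a_1,b_1)\otimes\mathrm{Beta}(a_2,b_2)$. Then $\rho(y)=\sum r_{ij}y_1^iy_2^j$ is an entire function, and
\begin{equation}\label{eq:headline}
|J_{\{1,2\}}|=\tfrac12\limsup_{m\to\infty}\big(m!\,|r_{mm}|\big)^{1/m},
\end{equation}
whatever the initial law and the parameters of the other loci. The same coefficients determine the sign (Theorem \ref{th:ident}). Thus indirect effects can neither imitate nor conceal a direct interaction. The identification is stable uniformly in $L$, so the network can be estimated one pair at a time from $O(\log L)$ observations, each on a number of genomes that does not grow with $L$ (Theorem \ref{th:est}). The estimator uses neither the observation times nor their order.

Existing methods for epistasis rely on quasi-linkage equilibrium \cite{ZA} or on a path likelihood for finely sampled data \cite{Sohail}. Guarantees with logarithmic sample size are known for Ising models given independent equilibrium samples, under a bound on the degree \cite{Bresler} or, as here, on the total interaction strength per site \cite{KM}. They have been extended to metastable samples \cite{JLMV}, and there are analogues for observed Glauber updates \cite{BGS} and for finely sampled sparse linear SDEs \cite{BIM}. Identifiability of linear SDEs from their time marginals is studied in \cite{Guan}. In all of these works the whole state is observed. Latent variables are usually handled through structural conditions, such as a sparse plus low-rank decomposition \cite{CPW}. We know of no earlier result that identifies the interactions in (\ref{eq:sde}) from marginals, or that gives a sample size logarithmic in $L$ for this model.

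At equilibrium, (\ref{eq:headline}) comes from comparing $\exp(2J_{\{1,2\}}y_1y_2)$ with a Laplace transform of slower growth. Matias \cite{Matias} used this idea to identify a Gaussian noise variance in deconvolution. Away from equilibrium there is no formula for $\rho$, its coefficients have no fixed sign, and the difficulty is to exclude cancellation when the other loci are integrated out. We do so by analytic continuation and Liouville's theorem. The tools that we borrow are Jacobi expansions of diffusions with selection \cite{SS}, the study of Borel transforms through Volterra equations \cite{Costin}, and Ovsyannikov's device of paying for unbounded coefficients with iterated integrals \cite{Treves}.

Section \ref{sec:approach} gives the assumptions and establishes the regularity of the marginal density. In Section \ref{sec:estimator} we analyse its transform, construct the estimator and prove the two theorems. Section \ref{sec:examples} gives examples that limit what can be achieved, and Section \ref{sec:conclusion} closes with open questions.

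\section{Estimation approach}\label{sec:approach}

Fix an integer $d\ge2$ and numbers $\beta\ge1$ and $\tau>0$. We call a model (\ref{eq:sde}) \emph{admissible} if the following assumptions hold.
\begin{itemize}
\item[1.] For every $k$, $1/\beta\le a_k,b_k\le\beta$.
\item[2.] Each function $t\mapsto J_{\{k\}}(t)$ is real on $\mathbb{R}$ and holomorphic in the strip $|\Im t|<1/\beta$.
\item[3.] For every $k$, $\sum_{T\ni k}|J_T|\le\beta$ throughout that strip.
\end{itemize}
The number of loci and the law of $X_0$ are unrestricted, and the class is invariant under time shifts. Every model with constant coefficients, or with seasonal selection given by trigonometric polynomials, is admissible for some $\beta$. The letters $c$ and $C$ denote positive constants that depend only on $(d,\beta,\tau)$, unless stated otherwise, and may change from line to line.

A set $S$ of $s$ loci, $2\le s\le d$, is \emph{maximal} if $J_T=0$ for all $T\supsetneq S$. We allow $J_S=0$. Every set of size $d$ is maximal, so in the pairwise model every pair is. We fix such a set, label it $S=\{1,\dots,s\}$, and write
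\[
J=J_S,\qquad \vartheta=\big(J,(a_k,b_k)_{k\in S}\big),\qquad \pi=\bigotimes_{k\in S}\mathrm{Beta}(a_k,b_k),\qquad X^S=(X^k)_{k\in S}.
\]
The other loci form the \emph{background}.

Let $\cC$ be the set of pairs $(\vartheta,\mu)$ in which $\mu$ is a finite mixture of laws of $X^S_t$. Each component may come from a different time $t\ge\tau$ and a different admissible model, provided that $S$ is maximal in it and has parameter $\vartheta$. Let $\overline\cC$ be the closure of $\cC$, with the weak topology on $\mu$. This set is compact. Our aim is to show that $\mu$ determines $\vartheta$ on $\overline\cC$. Taking mixtures will allow us to average along a trajectory, and taking the closure will give uniformity in $L$.

For a multi-index $\bmm$ we write $|\bmm|=\sum m_k$ and $\|\bmm\|=\max m_k$. Put
\[
\mathcal{L}_k=\tfrac12x_k(1-x_k)\partial_k^2+\tfrac12(a_k-\theta_kx_k)\partial_k,\qquad D_k=x_k(1-x_k)\partial_k ,
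\]
and let $Q^k_m$, $m\ge0$, be the orthonormal Jacobi polynomials of $\mathrm{Beta}(a_k,b_k)$, see \cite{Szego}. With respect to this measure $\mathcal{L}_k$ is symmetric, and the adjoint of $D_k$ is
\begin{equation}\label{eq:adjoint}
D_k^\dagger=x_k(x_k\partial_k+\theta_k)-(x_k\partial_k+a_k).
\end{equation}
We use three standard facts.
\begin{itemize}
\item[i)] $\mathcal{L}_kQ^k_m=-\lambda^k_mQ^k_m$, where $\lambda^k_m=m(m+\theta_k-1)/2\ge m^2/(2\beta)$.
\item[ii)] Both $x_kQ^k_m$ and $D_kQ^k_m$ are combinations of $Q^k_{m-1},Q^k_m,Q^k_{m+1}$, with coefficients bounded by $1$ and by $Cm$, respectively. For $D_k$, this holds because $D_k$ and $D_k^\dagger$ raise the degree by at most one and $\|D_kQ^k_m\|_2^2\le\lambda^k_m/2$.
\item[iii)] The absolute values of the monomial coefficients of $Q^k_m$ sum to at most $C_0^m$, with $C_0=C_0(\beta)\ge1$. This follows from the three-term recurrence, whose off-diagonal coefficients are bounded below uniformly under Assumption 1.
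\end{itemize}
Set $\varphi_\bmm(x)=\prod_kQ^k_{m_k}(x_k)$, $\Lambda(\bmm)=\sum_k\lambda^k_{m_k}$ and $c_\bmm(t)=\E[\varphi_\bmm(X_t)]$. The starting point is a smoothing estimate that does not depend on $L$.

\begin{lemma}\label{lem:decay}
In every admissible model, for all $t\ge\tau$, $p\ge0$ and $\bmm\in\mathbb{N}^L$,
\[
|\partial_t^pc_\bmm(t)|\le \frac{p!\,C^{p+|\bmm|}}{\|\bmm\|!}.
\]
\end{lemma}

\begin{proof}
By iii), $|c_\bmm|\le C_0^{|\bmm|}$. The generator of (\ref{eq:sde}) is $\sum_k\mathcal{L}_k+\sum_TJ_T\sum_{l\in T}x^{T\setminus\{l\}}D_l$, so It\^o's formula and ii) give
\begin{equation}\label{eq:ode}
\dot c_\bmm=-\Lambda(\bmm)c_\bmm+\sum_{\bmm'}H_t(\bmm,\bmm')c_{\bmm'} .
\end{equation}
Here $\bmm'$ differs from $\bmm$ in at most $d$ coordinates, by one unit in each. Fix a locus $k$. Only sets $T\ni k$ can change $m_k$. Hence Assumption 3 gives, for $t$ in the strip,
\begin{equation}\label{eq:rows}
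\sum_{\bmm'}|H_t(\bmm,\bmm')|\le C|\bmm|,\qquad \sum_{\bmm':\,m'_k\ne m_k}|H_t(\bmm,\bmm')|\le C\|\bmm\| .
\end{equation}

Fix $t_0\ge0$. Let $c^M$ solve the finite system obtained by restricting (\ref{eq:ode}) to $|\bmm|,|\bmm'|\le M$, with $c^M_\bmm(t_0)=c_\bmm(t_0)$. It is holomorphic in the strip. For $\kappa\in[0,1]$ and $0<\delta<\min(\tau,1/\beta)$, consider the ray $t=t_0+ue^{i\phi}$, where $0\le u\le\delta$ and $|\phi|\le\pi/3$, and the weights
\[
W_\bmm(u)=(2C_0)^{-|\bmm|}\,e^{-u|\bmm|/\delta}\prod_{j=1}^{m_k}(1+\kappa uj).
\]
The functions $f_\bmm(u)=W_\bmm(u)c^M_\bmm(t_0+ue^{i\phi})$ satisfy
\[
f_\bmm'=\Big(\frac{W_\bmm'}{W_\bmm}-e^{i\phi}\Lambda(\bmm)\Big)f_\bmm+e^{i\phi}\sum_{\bmm'}H_t(\bmm,\bmm')\frac{W_\bmm}{W_{\bmm'}}f_{\bmm'} .
\]
The real part of the first coefficient is at most $-|\bmm|/\delta+\kappa\|\bmm\|^2-\|\bmm\|^2/(4\beta)$. The ratio $W_\bmm/W_{\bmm'}$ is at most $C(1+\kappa m_k)$ if $m_k'<m_k$, and at most $C$ otherwise. By (\ref{eq:rows}), the coefficients in the sum therefore have total modulus at most $C|\bmm|+C\kappa\|\bmm\|^2$, with $C$ independent of $\kappa$ and $\delta$.

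Choose $\delta$ and $\kappa>0$ so small that these two bounds have a nonpositive sum. By diagonal dominance, $\max_\bmm|f_\bmm|$ is then nonincreasing in $u$. It is at most $1$ at $u=0$, so
\begin{equation}\label{eq:sector}
|c^M_\bmm(t_0+ue^{i\phi})|\le\frac{(2eC_0)^{|\bmm|}}{(\kappa u)^{m_k}\,m_k!}.
\end{equation}

On the real interval $[t_0,t_0+\delta]$, the difference $c-c^M$ solves the finite system with zero initial value and a forcing term. This term is supported on $|\bmm|>M-d$ and is bounded by $CMC_0^{M}$. In the weights with $\kappa=0$ its size is $O(M2^{-M})$, so the same estimate and Duhamel's formula give $c^M_\bmm\to c_\bmm$. By Vitali's theorem, $c_\bmm$ extends holomorphically to the open sector and satisfies (\ref{eq:sector}) there. Take $t_0=t-\delta/2$, apply Cauchy's estimate on the disc of radius $\delta/4$ about $t$, and choose $k$ with $m_k=\|\bmm\|$.
\end{proof}

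Split $\bmm=(\bi,\bj)$, where $\bi$ refers to $S$ and $\bj$ to the background. By Lemma \ref{lem:decay} and iii), the function
\[
\rho^\bj(t,y)=\sum_\bi c_{(\bi,\bj)}(t)\,\varphi_\bi(y)=\sum_\bi r^\bj_\bi(t)\,y^\bi
\]
is entire in $y\in\mathbb{C}^s$. Comparing moments shows that it is the density, with respect to $\pi$, of the signed measure $\E[\varphi_\bj(X_t);X^S_t\in dy]$. Only the terms with index $\bi'\ge\bi$ contribute to $r^\bj_\bi$, and at most $(m+1)^d$ indices have $\|\bi'\|=m$. Therefore
\begin{equation}\label{eq:taylor}
|\partial_t^pr^\bj_\bi(t)|\le\frac{p!\,C^{1+p+|\bj|+\|\bi\|}}{\|\bi\|!},\qquad t\ge\tau .
\end{equation}

\begin{lemma}\label{lem:density}
If $(\vartheta,\mu)\in\overline\cC$, then $\mu=\rho\,\pi$, where $\rho(y)=\sum_\bi r_\bi y^\bi$ is entire, is strictly positive on $[0,1]^s$, and has $|r_\bi|\le C^{1+\|\bi\|}/\|\bi\|!$. The coefficients $r_\bi$ converge along any sequence in $\cC$ that tends to $(\vartheta,\mu)$.
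\end{lemma}

\begin{proof}
On $\cC$ the coefficient bound is (\ref{eq:taylor}) with $\bj=0$ and $p=0$. Take a sequence in $\cC$ that tends to $(\vartheta,\mu)$. Every subsequence has a further subsequence along which the coefficients converge. The densities then converge uniformly on the cube, and the beta laws converge in total variation. So the limiting entire function is the density of $\mu$, which determines it uniquely. It remains to prove positivity.

Consider one admissible model. By the Markov property we may take $t=\tau$. Let $\mathbb{P}$ be its law on $[0,\tau]$, and let $\mathbb{P}_0$ be the law obtained by removing the selection term from the equations of the loci in $S$. By Girsanov's theorem, $d\mathbb{P}_0/d\mathbb{P}$ is the stochastic exponential of a martingale with quadratic variation at most $d\beta^2\tau/4$. All its moments are therefore bounded uniformly.

Under $\mathbb{P}_0$, given $X_0$, the coordinates of $X^S$ are independent neutral diffusions. The neutral transition law is a mixture of beta laws in which $\mathrm{Beta}(a_k,b_k)$ has weight $q_0^{\theta_k}(\tau)$, see \cite{JS}. This weight is the probability that the death process with rates $\lambda^k_m$, started from infinity, has reached $0$ by time $\tau$. It is positive and increases with $\theta_k$. Hence $\mathbb{P}_0(X^S_\tau\in E)\ge c\,\pi(E)$, and H\"older's inequality gives
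\[
\mu(E)\ge c_\epsilon\,\pi(E)^{1+\epsilon}\qquad\text{for every }\epsilon>0\text{ and every Borel set }E.
\]
This inequality passes to mixtures and to limits. Suppose that $\rho$ vanishes at a point of the cube, and let $E$ be the ball of radius $u$ about it. Then $\mu(E)\le Cu\,\pi(E)$ and $\pi(E)\ge cu^{d\beta}$. For $\epsilon<1/(d\beta)$ we obtain a contradiction as $u\to0$.
\end{proof}

Write $\one_T$ for the indicator vector of $T\subset S$, and $\one=\one_S$. By Lemma \ref{lem:density}, the series
\begin{equation}\label{eq:F}
F(\zeta)=\sum_{m\ge0}\frac{m!\,r_{m\one}}{(2\zeta)^m}
\end{equation}
converges for $|\zeta|>C$, and $F(\infty)=\rho(0)>0$. We call it the \emph{diagonal transform} of $\mu$.

The pairwise model at equilibrium explains this definition. Its stationary density with respect to the product of the beta laws is proportional to $e^{2A}$ \cite{AEK}. So $\rho$ is a positive mixture of functions $\exp(2Jy_1y_2+2h_1y_1+2h_2y_2)$ with $h_1,h_2$ bounded. The diagonal transform of one such function is
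\[
\frac{\zeta}{\zeta-J}\exp\Big(\frac{2h_1h_2}{\zeta-J}\Big).
\]
The background changes the nature of the singularity, but not its position. We now prove that this remains true away from equilibrium.

\section{Marginal estimator}\label{sec:estimator}

The marginal density satisfies no closed equation. We therefore embed $F$ in an infinite family of functions that does. In the next two subsections we work with one admissible model and one time $t\ge\tau$.

\subsection{A differential system for the diagonal transform}

Write $A=\sum_{T\subset S}x^Th_T$, where $h_T$ depends only on time and on the background, and put $E_T=\sum_{l\notin S}(\partial_lh_T)D_l$. Since $S$ is maximal, $h_S=J$ and $E_S=0$. The generator equals
\[
\sum_{k=1}^L\mathcal{L}_k+\sum_{T\subset S}\sum_{k\in T}h_T\,x^{T\setminus\{k\}}D_k+\sum_{T\subsetneq S}x^TE_T .
\]
We let $h_T$ and $E_T$ act on the index $\bj$ through their matrices in the basis $(\varphi_\bj)$. Their absolute row sums are at most $C$ for $h_T$ with $T\ne\emptyset$, and at most $C|\bj|$ for $E_T$. They raise $|\bj|$ by at most $d$.

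Apply It\^o's formula to a polynomial in $X^S$ multiplied by $\varphi_\bj$, integrate by parts with (\ref{eq:adjoint}), and compare coefficients of $y^\bi$. Omitting the index $\bj$ on $r$, we obtain
\begin{equation}\label{eq:rec}
\begin{split}
\partial_tr_\bi={}&-\Lambda(\bi,\bj)\,r_\bi+\frac12\sum_{k\in S}(i_k+1)(i_k+a_k)\,r_{\bi+\one_{\{k\}}}+\sum_{T\subsetneq S}E_T\,r_{\bi-\one_T}\\
&+\sum_{T\subset S}\sum_{k\in T}h_T\Big[(i_k-1+\theta_k)\,r_{\bi-\one_T}-(i_k+a_k)\,r_{\bi-\one_{T\setminus\{k\}}}\Big].
\end{split}
\end{equation}
This holds for every $\bi\in\mathbb{Z}^s$ if we set $r_\bi=0$ whenever $\bi$ has a negative entry.

Let $r^{\bj,p}_\bi=\partial_t^pr^\bj_\bi(t)/(p!\,(2\beta)^p)$. On these normalized derivatives, $\partial_t$ raises $p$ by one and multiplies by $2\beta(p+1)$. The normalized derivatives of $J_{\{k\}}$ are at most $\beta2^{-p}$, by Assumptions 2 and 3. By Leibniz's rule, $h_T$ and $E_T$ therefore act on the pair $(\bj,p)$ with row sums of the same order as before, and they never raise $p$.

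Every $\bi$ can be written uniquely as $m\one-\bq$, with $\bq\in\mathbb{N}^s$ and $\min_kq_k=0$. For $\alpha=(\bq,\bj,p)$ put $|\alpha|=1+|\bq|+|\bj|+p$ and
\[
G_\alpha(w)=\sum_{m\ge0}m!\;r^{\bj,p}_{m\one-\bq}\;e^{(sm-|\bq|)w}.
\]
If $\alpha_0=(0,0,0)$ and $\zeta=e^{-sw}/2$, then $G_{\alpha_0}(w)=F(\zeta)$. With $\partial=d/dw$ and $\bar\theta=\sum_{k\in S}\theta_k$, define
\begin{equation}\label{eq:Y}
Y^2_\alpha=G_\alpha,\qquad Y^1_\alpha=(\partial+|\bq|+s)Y^2_\alpha,\qquad Y^0_\alpha=(\partial+\bar\theta)Y^1_\alpha .
\end{equation}
Thus $Y^\nu_\alpha$ is recovered from $Y^0_\alpha$ by $\nu$ integrations. By (\ref{eq:taylor}) there is a constant $w_0$ such that the series converge, $|\zeta|>\beta+1$, and
\begin{equation}\label{eq:base}
|Y^\nu_\alpha(w)|\le C^{|\alpha|}\qquad\text{whenever }\Re w\le1-w_0,\quad\nu=0,1,2.
\end{equation}
We write $\xi=\Re w+w_0$.

\begin{lemma}\label{lem:system}
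For $\Re w<1-w_0$,
\begin{equation}\label{eq:system}
(J-\zeta)\,Y^0_\alpha=\sum_{\nu=0}^2\sum_{\alpha'}g^\nu_{\alpha\alpha'}(w)\,Y^\nu_{\alpha'} .
\end{equation}
The sums are finite, $|\alpha'|\le|\alpha|+2d$, and the coefficients are polynomials in $e^{-w}$. The right-hand side splits into terms of three types, whose coefficients obey the following bounds for $\xi\ge0$:
\[
\begin{array}{lll}
\text{diagonal:}&\alpha'=\alpha,\ \ \nu\ge1,&|g^\nu_{\alpha\alpha}|\le Ce^{-\xi}|\alpha|^\nu;\\[3pt]
\text{inward:}&|\bq'|\le|\bq|-1,&\sum_{\alpha'}|g^\nu_{\alpha\alpha'}|\le Ce^{-\xi}|\alpha|^\nu;\\[3pt]
\text{lower order:}&|\bq'|\le|\bq|+d,\ \ \nu\ge1,&\sum_{\alpha'}|g^\nu_{\alpha\alpha'}|\le Ce^{-\xi}|\alpha|^{\nu-1}.
\end{array}
\]
\end{lemma}

\begin{proof}
Take the $p$th normalized derivative of (\ref{eq:rec}) at $\bi=m\one-\bq$, multiply by $m!\,e^{(sm-|\bq|)w}$, and sum over $m\ge0$. Write each shifted index as $\bi'=m'\one-\bq'$. Both $\bq'$ and $m'-m$ depend only on $\bq$ and on the shift. Inside the series $G_{\alpha'}$, multiplication by $m$ or by $i_k$ acts as $\partial/s+O(|\alpha|)$.

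Each term of (\ref{eq:rec}) thus gives a power of $e^w$ times an expression $\sum_{\alpha'}P_{\alpha\alpha'}(\partial)G_{\alpha'}$. We say that it has \emph{order} $o$ if the polynomials $P_{\alpha\alpha'}$ have degree at most $o$ and the moduli of their coefficients of $\partial^j$ sum over $\alpha'$ to at most $C|\alpha|^{o-j}$. By (\ref{eq:Y}),
\[
\partial G_{\alpha'}=Y^1_{\alpha'}+O(|\alpha|)Y^2_{\alpha'},\qquad
\partial^2G_{\alpha'}=Y^0_{\alpha'}+O(|\alpha|)Y^1_{\alpha'}+O(|\alpha|^2)Y^2_{\alpha'} .
\]
So a term of order $2$ has row sums $O(|\alpha|^\nu)$ on $Y^\nu$. A term of order $1$ has row sums $O(|\alpha|^{\nu-1})$ and does not involve $Y^0$. We go through the terms.

\emph{The term with $\bi'=\bi-\one$.} Its coefficient is $J(\sum_ki'_k+\bar\theta)$, and $m!=(m'+1)\,m'!$. It gives exactly $(J/s)e^{sw}Y^0_\alpha$.

\emph{The term $-\Lambda(\bi,\bj)r_\bi$.} Since $\Lambda(\bi,\bj)=sm^2/2+O(|\alpha|)m+O(|\alpha|^2)$, it gives $-Y^0_\alpha/(2s)$ plus diagonal terms.

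\emph{The term $\partial_tr_\bi$.} It has order $1$, and $\bq'=\bq$.

\emph{The terms with $\bi'=\bi+\one_{\{k\}}$.} If $q_k>0$, then $m'=m$, the order is $2$, and $|\bq'|=|\bq|-1$. If $q_k=0$, then $m'=m+1$ and $m!\,(i_k+1)=m'!$. Only the factor $(i_k+a_k)/2$ remains, so the order is $1$, and $|\bq'|=|\bq|+s-1$. In this case the summand $m'=0$ of $G_{\alpha'}$ is not produced, but it vanishes because $\bq'\ne0$.

\emph{The remaining terms.} They have $\bi'=\bi-\one_U$ with $U\subsetneq S$. Their coefficient is either $E_U$, or some $h_T$ times an affine function of one $i_k$. If $U$ contains every $k$ with $q_k=0$, then $m'=m-1$. The factorial contributes a further factor $m$, so the order is $2$, and $|\bq'|=|\bq|-s+|U|\le|\bq|-1$. Otherwise $m'=m$, the order is $1$, and $|\bq'|=|\bq|+|U|$.

The two contributions to $Y^0_\alpha$ add up to $e^{sw}(J-\zeta)Y^0_\alpha/s$. Every other term carries a factor $e^{jw}$ with $-1\le j\le s-1$. Division by $e^{sw}/s$ gives the statement.
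\end{proof}

\subsection{Analytic continuation of the diagonal transform}

For $0<\eta\le1$, an \emph{$\eta$-path} is a path in the $\zeta$-plane that stays at distance at least $\eta$ from $J$ and consists of two pieces. It first comes in from infinity along a ray directed at the origin. It then follows a circle of positive radius centred at the origin, through an angle smaller than $2\pi$ in absolute value.

\begin{proposition}\label{prop:cont}
If $(\vartheta,\mu)\in\cC$, then $F$ continues analytically along every $\eta$-path, and its value at the end point $\zeta$ satisfies
\[
|F(\zeta)|\le C_\eta\,|\zeta|^{1/(s\beta)} .
\]
The constant $C_\eta$ depends only on $(\eta,d,\beta,\tau)$.
\end{proposition}

\begin{proof}
By linearity it suffices to treat one model and one time. In this proof constants may depend on $\eta$. By (\ref{eq:base}), only paths that reach $\Re w>-w_0$ need attention. In the $w$-plane such a path runs horizontally to the right from a point $w_b$ with $\Re w_b=-w_0$, and then vertically for a length smaller than $2\pi/s\le\pi$. Fix $w_b$, and let $\Omega$ be the set of end points, with $\xi>0$, of all such paths on which $|J-\zeta|>\eta/2$. This set is open and simply connected.

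\emph{Step 1: an integral equation.} Define operators acting on the component $\alpha$ by $\mathcal{T}_0f=f$ and
\[
\mathcal{T}_1f(w)=\int_{w_b}^we^{-\bar\theta(w-w')}f(w')\,dw',\qquad
\mathcal{T}_2f(w)=\int_{w_b}^we^{-(|\bq|+s)(w-w')}\,\mathcal{T}_1f(w')\,dw' .
\]
By (\ref{eq:Y}), $Y^\nu_\alpha=\mathcal{T}_\nu Y^0_\alpha+Z^\nu_\alpha$ near $w_b$, where $Z^0_\alpha=0$, $Z^1_\alpha=e^{-\bar\theta(w-w_b)}Y^1_\alpha(w_b)$ and
\[
Z^2_\alpha=e^{-(|\bq|+s)(w-w_b)}Y^2_\alpha(w_b)+\int_{w_b}^we^{-(|\bq|+s)(w-w')}Z^1_\alpha(w')\,dw' .
\]
Thus (\ref{eq:system}) becomes $Y^0=\mathcal{K}Y^0+R$, with
\[
(\mathcal{K}f)_\alpha=\frac1{J-\zeta}\sum_{\nu,\alpha'}g^\nu_{\alpha\alpha'}\,\mathcal{T}_\nu f_{\alpha'},\qquad
R_\alpha=\frac1{J-\zeta}\sum_{\nu,\alpha'}g^\nu_{\alpha\alpha'}\,Z^\nu_{\alpha'} .
\]
The sums are finite, so every $(\mathcal{K}^\ell R)_\alpha$ is holomorphic in $\Omega$.

\emph{Step 2: bounds along a path.} Put $\gamma=1/\beta$, so that $\gamma\le\min(1,\bar\theta)$. Along one of our paths $\xi$ is nondecreasing, and the measure $e^{-\xi/2}|dw|$ has total mass at most $2+\pi$. Let $I$ denote integration against this measure from $w_b$ to the current point, and put $[f]=e^{(\gamma+1/2)\xi}|f|$. Both exponential kernels have modulus at most $e^{-\gamma(\xi-\xi')}$. Hence $e^{\gamma\xi}|\mathcal{T}_1f|\le I[f]$ and, using $e^{-\xi/2}\le e^{-\xi'/2}$,
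\begin{equation}\label{eq:majorant}
[e^{-\xi}\,\mathcal{T}_\nu f]\le I^\nu[f],\qquad\nu=0,1,2 .
\end{equation}
The same computation and (\ref{eq:base}) give $[e^{-\xi}Z^\nu_\alpha]\le C^{|\alpha|}$, and so $[R_\alpha]\le C^{|\alpha|}$.

\emph{Step 3: convergence.} Suppose that $[f_\alpha]\le C^{|\alpha|}$ along the path for every $\alpha$. Expand $(\mathcal{K}^\ell f)_{\alpha_0}$ according to the type and the value of $\nu$ at each of the $\ell$ steps. There are at most $7^\ell$ such choices. Fix one. Let $n_1$ be its number of lower order steps, $n_2$ its number of inward steps, and $K\le2\ell$ the sum of its values of $\nu$.

We start from $\bq=0$, and $|\bq|$ cannot become negative, so $n_2\le dn_1$. This has two consequences. First, every index that is visited has $|\alpha|\le1+2d(n_1+n_2)\le C(1+n_1)$. Second, only inward steps can have $\nu=0$, and $n_1+n_2\le\ell$, so $K\ge\ell-n_2\ge\ell/(d+1)$. By Lemma \ref{lem:system}, (\ref{eq:majorant}) and the bound $I^K1\le(2+\pi)^K/K!$, this choice contributes to $[(\mathcal{K}^\ell f)_{\alpha_0}]$ at most
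\[
C^{\ell+1}\,\frac{(1+n_1)^{K-n_1}}{K!}.
\]
For any $\lambda\ge1$ we have $(1+n_1)^K/K!\le\lambda^{-K}e^{\lambda(1+n_1)}$. Moreover $B_\lambda=\sup_{n\ge0}e^{\lambda(1+n)}(1+n)^{-n}$ is finite. The contribution is therefore at most $C^{\ell+1}B_\lambda\lambda^{-\ell/(d+1)}$. Choosing $\lambda$ large, we conclude that
\begin{equation}\label{eq:neumann}
[(\mathcal{K}^\ell f)_{\alpha_0}]\le C\,2^{-\ell}.
\end{equation}

\emph{Step 4: conclusion.} By (\ref{eq:neumann}) with $f=R$, the series $\widetilde Y=\sum_{\ell\ge0}(\mathcal{K}^\ell R)_{\alpha_0}$ converges uniformly in $\Omega$, and $[\widetilde Y]\le C$. On the segment from $w_b$ to $w_b+1$, the bound (\ref{eq:base}) lets us also apply (\ref{eq:neumann}) with $f=Y^0$. Iterating $Y^0=\mathcal{K}Y^0+R$ then shows that $\widetilde Y=Y^0_{\alpha_0}$ on this segment. Hence $\mathcal{T}_2\widetilde Y+Z^2_{\alpha_0}$ is an analytic continuation of $G_{\alpha_0}$ to $\Omega$.

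Finally, $|\mathcal{T}_1\widetilde Y+Z^1_{\alpha_0}|\le Ce^{-\gamma\xi}$. Since $s-\gamma\ge1$, the continuation is bounded by
\[
Ce^{-s\xi}+C\int e^{-s(\xi-\xi')}e^{-\gamma\xi'}\,|dw'|\le Ce^{-\gamma\xi}\le C|\zeta|^{\gamma/s}.\qedhere
\]
\end{proof}

\subsection{Theoretical guarantees}

We write $[0,J]$ for the real segment with end points $0$ and $J$, whatever the sign of $J$.

\begin{theorem}\label{th:ident}
Let $(\vartheta,\mu)\in\overline\cC$. The diagonal transform of $\mu$ extends holomorphically to $\mathbb{C}\setminus[0,J]$, and
\[
|J|=\tfrac12\limsup_{m\to\infty}\big(m!\,|r_{m\one}|\big)^{1/m}.
\]
If $J\ne0$, then $\zeta=J$ is the unique singular point of (\ref{eq:F}) on its circle of convergence. Moreover, $\mu$ determines $\vartheta$: if also $(\vartheta',\mu)\in\overline\cC$, then $\vartheta'=\vartheta$.
\end{theorem}

\begin{proof}
Take $(\vartheta_n,\mu_n)\in\cC$ tending to $(\vartheta,\mu)$, with interactions $J_n$ and transforms $F_n$. By Lemma \ref{lem:density}, $F_n\to F$ near infinity. Proposition \ref{prop:cont}, applied to rays, extends $F_n$ to $\mathbb{C}\setminus[0,J_n]$. It also shows that on each compact subset of $\mathbb{C}\setminus[0,J]$ the functions $F_n$ are uniformly bounded for large $n$. By Vitali's theorem they converge to a holomorphic extension of $F$. Hence (\ref{eq:F}) converges for $|\zeta|>|J|$, which proves the formula when $J=0$.

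Let $J\ne0$. We already know that $F$ is regular at every point of the circle $|\zeta|=|J|$ other than $J$. Consider the half-strip
\[
\mathcal{H}=\{v:\Re v>0,\ |\Im v|<2\pi\}.
\]
For $v\in\mathcal{H}$, continue $F_n$ along the ray through $-J_n$ down to the radius $|J_n|e^{-\Re v}$, and then through the angle $-\Im v$ to the point $-J_ne^{-v}$. This defines a holomorphic function $f_n$ on $\mathcal{H}$. For $\Re v\ge\epsilon$ and large $n$, these are $\eta$-paths with $\eta$ depending only on $\epsilon$ and $J$. By Proposition \ref{prop:cont} and Vitali's theorem, $f_n$ converges to a holomorphic function $f$ on $\mathcal{H}$ such that
\begin{equation}\label{eq:f}
f(v)=F(-Je^{-v})\ \text{ for }|\Im v|<\pi,\qquad f(v)\to0\ \text{ uniformly as }\Re v\to\infty .
\end{equation}

Suppose that $J$ is a regular point too. Then (\ref{eq:F}) converges for $|\zeta|>|J|e^{-\epsilon}$, for some $\epsilon>0$. By the identity theorem, $f(v)$ equals the sum of this series at $-Je^{-v}$ throughout $\mathcal{H}\cap\{\Re v<\epsilon\}$. So $f(v+2\pi i)=f(v)$ for $-2\pi<\Im v<0$ and $0<\Re v<\epsilon$. By the identity theorem again, this holds for all $\Re v>0$.

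It follows that $f$ defines a single-valued holomorphic function on $0<|\zeta|<|J|$, which agrees with the series on an annulus. Thus $F$ is holomorphic on $\mathbb{C}\setminus\{0\}$. It is bounded at infinity and, by (\ref{eq:f}), tends to $0$ at the origin. Liouville's theorem gives $F\equiv0$. This contradicts $F(\infty)=\rho(0)>0$. Hence $J$ is a singular point, and the formula for $|J|$ follows from the Cauchy-Hadamard theorem.

For the last claim, write $\mu=\rho\pi=\rho'\pi'$. By Lemma \ref{lem:density}, $d\pi/d\pi'$ is bounded above and away from zero, which forces the mutation rates to agree. Then $\rho=\rho'$, the two transforms coincide, and so $J=J'$.
\end{proof}

We now turn to data. One path of (\ref{eq:sde}) is sampled at deterministic times $0=t_0<t_1<\dots<t_n$ with $t_u-t_{u-1}\ge\tau$. These times need not be known, and the increments have no upper bound. At each time $t_u$, $u\ge1$, we observe the allele counts $N^k_u$ in a sample of $N$ genomes. Given the path, the counts are independent and $N^k_u\sim\mathrm{Binomial}(N,X^k_{t_u})$.

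Take $s=d$ and fix an accuracy $\varepsilon>0$. For an integer $N_0$, let $M(\mu)$ be the vector of moments $\int y^\bi d\mu$ with $\|\bi\|\le N_0$. There exist $N_0$ and $\kappa>0$ such that, on $\overline\cC$,
\begin{equation}\label{eq:modulus}
\|M(\mu)-M(\mu')\|_\infty\le3\kappa\quad\Longrightarrow\quad\|\vartheta-\vartheta'\|_\infty\le\varepsilon .
\end{equation}
Otherwise we could let $N_0\to\infty$ and $\kappa\to0$, and compactness would give two points of $\overline\cC$ with the same moments and different parameters, contrary to Theorem \ref{th:ident}. Choose a finite set $\mathcal{N}\subset\cC$ such that every moment vector arising from $\cC$ is within $\kappa$ of one arising from $\mathcal{N}$. The numbers $N_0$ and $\kappa$ and the table $\mathcal{N}$ depend only on $(\varepsilon,d,\beta,\tau)$. In Algorithm \ref{alg:est}, $(N)_i=N(N-1)\cdots(N-i+1)$.

\begin{algorithm}[ht]
\caption{Marginal estimator for a set $S$ of $d$ loci}\label{alg:est}
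\begin{algorithmic}[1]
\STATE For every $\bi$ with $\|\bi\|\le N_0$, compute
$\displaystyle\widehat M_\bi=\frac1n\sum_{u=1}^n\prod_{k\in S}\frac{(N^k_u)_{i_k}}{(N)_{i_k}}$.
\STATE Find $(\widehat\vartheta_S,\widehat\mu)\in\mathcal{N}$ that minimizes $\|M(\widehat\mu)-\widehat M\|_\infty$.
\RETURN $\widehat\vartheta_S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:est}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $(\varepsilon,d,\beta,\tau)$, with the following property. Consider any admissible model with any initial law, and suppose that counts are observed at $L_0\ge d$ of its loci. If $0<\delta<1$,
\[
N\ge N_0\qquad\text{and}\qquad n\ge C_\varepsilon\log(L_0/\delta),
\]
then, with probability at least $1-\delta$, Algorithm \ref{alg:est} estimates $J_S$ and $(a_k,b_k)_{k\in S}$ to within $\varepsilon$, simultaneously for all sets $S$ of $d$ observed loci. It uses at most $C_\varepsilon L_0^d\,n$ arithmetic operations in total.
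\end{theorem}

\begin{proof}
Fix $S$, with true parameter $\vartheta$. Let $\mathcal{F}_u$ be generated by the path and the counts up to time $t_u$, and let $\mu_u$ be the law of $X^S_{t_u}$ given $\mathcal{F}_{u-1}$. By the Markov property and invariance under time shifts, $(\vartheta,\mu_u)\in\cC$. Hence the random measure $\bar\mu=n^{-1}\sum_u\mu_u$ also satisfies $(\vartheta,\bar\mu)\in\cC$.

The $u$th summand of $\widehat M_\bi$ lies in $[0,1]$ and has conditional mean $\int y^\bi d\mu_u$ given $\mathcal{F}_{u-1}$. The Azuma-Hoeffding inequality gives
\[
\mathbb{P}\big(\|\widehat M-M(\bar\mu)\|_\infty>\kappa\big)\le2(N_0+1)^de^{-n\kappa^2/2}.
\]
Outside this event some entry of the table is within $2\kappa$ of $\widehat M$. So $\|M(\widehat\mu)-M(\bar\mu)\|_\infty\le3\kappa$, and (\ref{eq:modulus}) gives $\|\widehat\vartheta_S-\vartheta\|_\infty\le\varepsilon$. There are at most $L_0^d$ sets $S$, each of which costs $O(n)$ operations, and a union bound completes the proof.
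\end{proof}

For $d=2$ this recovers the whole network on the observed loci, however many loci are hidden. If every nonzero interaction exceeds $2\varepsilon$ in absolute value, thresholding at $\varepsilon$ returns the exact graph of direct interactions with their signs. The same proof applies to $n$ independent populations that are each sampled once, after a time at least $\tau$. Their backgrounds and environments may differ, as long as they share the parameter $\vartheta$.

\section{Examples and lower bounds}\label{sec:examples}

Two families of pairwise models show that the factor $\log L_0$ in Theorem \ref{th:est} is needed, and that $C_\varepsilon$ cannot be polynomial in $1/\varepsilon$. We use Fano's inequality and the two-point method \cite{Tsybakov}, the latter with moment matching of the kind familiar from mixture models \cite{WY}.

\begin{proposition}\label{prop:lower}
Let $d=2$.
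\begin{itemize}
\item[i)] Let $L\ge3$ and $t_u=u\tau$. Suppose that an estimator, which may use the whole path up to time $t_n$, has error smaller than $1/2$ on all interactions with probability at least $1/2$, in every admissible model on $L$ loci. Then $n\ge(2/\tau)\log\big(L(L-1)/8\big)$.
\item[ii)] For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For each $n$ there are $\Delta\ge\tau$ and two admissible models whose interactions $J_{\{1,2\}}$ differ by at least $c_\gamma n^{-\gamma}$, while the laws of $(X^1_{u\Delta},X^2_{u\Delta})_{1\le u\le n}$ are within total variation distance $1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
In all the models below, $a_k=b_k=1$.

i) For each pair $S$ take $A=x^S$, with a common initial state. By Girsanov's theorem, the Kullback-Leibler divergence of the path law from the neutral one is at most $n\tau/4$. The estimator identifies $S$ among $\binom L2$ alternatives with probability at least $1/2$. Fano's inequality gives $n\tau/4+\log2\ge\frac12\log\binom L2$, which is the claim.

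ii) Choose an integer $P$ with $1/(2P+1)\le\gamma$. The map that sends $P$ numbers to their first $P$ power sums is open near any point with distinct coordinates, because its Jacobian is a nonzero multiple of the Vandermonde determinant. Applying this to squares and rescaling, we find positive numbers $\sigma_i,\sigma_i'$, $i\le P$, with $\sum_i(\sigma_i+\sigma'_i)\le1/3$ and
\[
\omega:=\sum_i\big(\sigma_i^2-(\sigma_i')^2\big)>0,\qquad\sum_i\sigma_i^{2p}=\sum_i(\sigma_i')^{2p}\quad\text{for }2\le p\le P .
\]
Put $z_k=x_k-1/2$. For an integer $R\ge1$, take $2PR$ background loci with centred frequencies $z_{il}$ and $z'_{il}$, and let
\[
A=Jz_1z_2+\frac1R\sum_{i=1}^P\sum_{l=1}^R\big[\sigma_i(z_1+z_2)z_{il}+\sigma'_i(z_1-z_2)z'_{il}\big],
\]
up to an irrelevant constant. The first model has $J=0$. The second has $J=\omega/(3R)$, with $\sigma$ and $\sigma'$ exchanged. Both are admissible, and we start them at equilibrium.

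Let $\psi(v)=\log(\sinh v/v)$, an even function with $\psi(v)=v^2/6+O(v^4)$. Integrating $e^{2A}$ over the background shows that the stationary log-density of $(x_1,x_2)$ is, up to a constant,
\[
2Jz_1z_2+R\sum_i\Big[\psi\Big(\frac{\sigma_i(z_1+z_2)}R\Big)+\psi\Big(\frac{\sigma_i'(z_1-z_2)}R\Big)\Big].
\]
Subtract the second model's expression from the first. The quadratic terms give $2\omega z_1z_2/(3R)$, which is cancelled by the direct interaction of the second model. The terms of degrees $4,\dots,2P$ cancel by the choice of $\sigma$ and $\sigma'$. What remains is $O(R^{-2P-1})$, uniformly on the square, with a constant that depends on $P$.

The laws of $n$ independent stationary draws are therefore within total variation distance $1/4$ once $R$ is a large multiple of $n^{1/(2P+1)}$. The two interactions then differ by at least $c_\gamma n^{-\gamma}$. Finally, for fixed $R$ both diffusions satisfy Doeblin's condition. Indeed, their path densities with respect to the neutral law are bounded below on $[0,1]$ by Girsanov's and It\^o's formulas, and the neutral transition law dominates a multiple of the uniform law. So the observations converge in total variation to independent stationary draws as $\Delta\to\infty$, and we take $\Delta$ large.
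\end{proof}

The same example shows the role of Assumption 3. Replace the factor $1/R$ in $A$ by $1/\sqrt R$, and take $J=\omega/3$ in the second model. The two marginal laws still merge as $R\to\infty$, while the interactions stay a fixed distance apart. So the uniform identification fails if one bounds only $\sum_lJ_{\{k,l\}}^2$ and the values of $\partial_kA$ at the centre of the cube.

\section{Conclusion}\label{sec:conclusion}

We have shown that a maximal epistatic interaction can be read from the marginal law of the loci that take part in it, at any positive time and whatever the admissible background. For pairwise models this yields an estimator of the whole network and of the mutation rates, with sample size logarithmic and cost nearly quadratic in the number of observed loci.

The result concerns identifiability and the dependence on $L$, and it is not yet a practical procedure. The constants $N_0$ and $C_\varepsilon$ and the table $\mathcal{N}$ come from compactness, and we have no explicit bound on them. Proposition \ref{prop:lower} shows that $C_\varepsilon$ grows faster than any power of $1/\varepsilon$ along a sequence of accuracies, but the optimal rate is open. Our proof also uses a constant population size, the absence of linkage disequilibrium that is built into (\ref{eq:sde}), and the absence of dominance. We do not know whether marginal identification survives without these.

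\end{document}
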